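\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Ls}{\mathrm{L}^*}
\newcommand{\V}{\mathbf{V}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Variance Competitiveness of Linear Rules for Monotone Estimation:\\ The Tight Bound Is 2}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monotone estimation problem asks for an unbiased nonnegative estimate of a query $f(v)$, from a sample whose information content is governed by one random seed. An estimator is $c$-competitive if, on all data $v$, its expected square is at most $c$ times the least attainable on $v$. Cohen (2014) introduced the $\alpha\Ls$ estimators and bounded their ratio by $3.375$ at $\alpha=3/2$.

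We determine how far this approach can go. The worst-case ratio of $\alpha\Ls$ is exactly $4\alpha^2/(2\alpha-1)^2$ for $1\le\alpha\le3/2$ and $\alpha^2/(2\alpha-2)$ for $\alpha\ge3/2$. The best member of the family is thus $2\Ls$, with ratio $2$. We prove a matching lower bound of $2$ for \emph{every} estimation rule that is linear in the query, already for nonincreasing functions of a single value sampled with probability proportional to size. Among scale-invariant kernel rules, only $2\Ls$ attains it. The lower bound does not cover general nonlinear rules.

Our analysis of $\alpha\Ls$ is exact for every moment $p>1$. It also yields the exact competitive ratio of the speed scaling algorithm qOA with arbitrary deadlines, improving the bounds for that algorithm from $2.39$ to $2$ for quadratic power and from $6.73$ to $4.98$ for cubic power.
\end{abstract}

\section{Introduction}

A sampling scheme on a data domain $\V$ draws a uniform \emph{seed} $u\in(0,1]$ and reports it together with an outcome $S(u,v)$. The observer learns that the data lies in
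\[
S^*(u,v)=\{z\in\V : S(u,z)=S(u,v)\}.
\]
The scheme is \emph{monotone} if these sets can only shrink as $u$ decreases. A \emph{monotone estimation problem} (MEP) consists of such a scheme and a query $f:\V\to[0,\infty)$, and calls for an unbiased nonnegative estimator of $f(v)$ \cite{Cohen:PODC}.

These problems arise from coordinated samples \cite{BEJ}, in which a key receives the same seed in several data sets. A distance between the data sets is estimated by solving one MEP per key and adding the results \cite{Cohen:KDD}. The simplest scheme is probability proportional to size (PPS) sampling of a value $v\in[0,1]$, which reveals $v$ exactly when $u\le v$.

Usually no estimator has minimum variance on all data at once. Cohen and Kaplan \cite{CK} therefore call an estimator \emph{$c$-competitive} if, for each $v$, its expected square is within a factor $c$ of the best that an unbiased nonnegative estimator achieves on $v$. They showed that their J estimator is $84$-competitive. Cohen \cite{Cohen:PODC} then gave the $\Ls$ estimator, whose worst-case ratio is $4$. In \cite{Cohen:tight} she placed the \emph{universal ratio}, the best ratio available on every estimable MEP, between $1.44$ (by computer search) and $27/8$. The upper bound comes from the family $\alpha\Ls$, $\alpha\ge1$, whose worst-case ratio she bounded by
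\[
\frac{4\alpha^2}{(2\alpha-1)^2}\quad\text{from below and}\quad\frac{4\alpha^3}{(2\alpha-1)^2}\quad\text{from above.}
\]
As $\alpha$ grows, the first expression tends to $1$ and the second to infinity.

The estimators J, $\Ls$ and $\alpha\Ls$ share a useful feature. Each applies a fixed linear map to the \emph{lower bound function}, which records the infimum of $f$ on $S^*(u,v)$ for each $u$. An estimate is then computed by evaluating a formula, with no optimization over the domain. This suggests two questions.
\begin{quote}
$\bullet$ What is the true ratio of $\alpha\Ls$, and which $\alpha$ is best?

$\bullet$ Could some other linear construction do better?
\end{quote}

Section~\ref{sec:upper} answers the first question. Cohen's lower estimate is exact up to $\alpha=3/2$, and beyond that point the ratio is $\alpha^2/(2\alpha-2)$. The minimum is $2$, at $\alpha=2$. We obtain the exact ratio for each moment $p>1$, with or without the truncation to the optimal range proposed in \cite{Cohen:tight}. Cohen defines $\alpha\Ls$ by an integral equation, assuming that the lower bound function vanishes at $u=1$. We use that equation in all cases, and do not shift the function first.

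Section~\ref{sec:lower} answers the second question negatively. Any rule that depends linearly on the query has ratio at least $2$, even if it is designed only for nonincreasing functions of one PPS-sampled value. On a suitable domain of $n+1$ points the bound is already $2-5/(\sqrt n+1)$. The proof rests on a symmetry: averaged over scales, a linear rule has the same second moment on an input and on its mirror image on the $\log u$ axis. We also show that $2\Ls$ is the unique optimal scale-invariant kernel rule. These are lower bounds for linear rules, and not for the universal ratio.

Section~\ref{sec:qoa} concerns online speed scaling \cite{YDS}. If $u$ is read as the time left before a common deadline, $\alpha\Ls$ becomes the algorithm qOA of Bansal, Chan, Katz and Pruhs \cite{BCKP}, with $q=\alpha$. Theirs is the closest earlier analysis. For power function $s^p$ and suitable $q$, they proved upper bounds of $2.39$ for $p=2$, $6.73$ for $p=3$, and $4^p/(2\sqrt{ep})$ in general. They also proved a lower bound of order $4^p/p$ for qOA. We show that our formula is the exact ratio of qOA, with arbitrary deadlines, for all $q\ge1$ and $p>1$. The three upper bounds become $2$, $4.98$ and $(1+o(1))4^p/(2ep)$.

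Potential functions were introduced to speed scaling in \cite{BKP}. The form of our tight instances, a power law followed by one jump, comes from the lower bound for qOA in \cite{BCKP}. The new ingredient in our upper bounds is a potential that maximizes over a hypothetical final increase of the input.

\section{Preliminaries}\label{sec:prelim}

Fix data $v$. Its lower bound function is
\[
F(u)=\inf\{f(z):z\in S^*(u,v)\},\qquad F(0)=f(v).
\]
It is nonincreasing, and the outcome at seed $u$ determines it on $[u,1]$. Call $h\ge0$ \emph{feasible} for $F$ if
\begin{equation}\label{eq:feas}
\int_u^1h(x)\,dx\le F(u)\quad\text{for all }u,\qquad \int_0^1h(x)\,dx=f(v).
\end{equation}
We use two facts from \cite{CK}. An unbiased nonnegative estimator exists if and only if $F(0+)=f(v)$ for all $v$. We assume this throughout. For any such estimator $\hat f$, the function $\hat f(\cdot,v)$ is feasible.

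For $p>1$, let $\opt_p(v)$ be the infimum of $\int_0^1\hat f(u,v)^p\,du$ over unbiased nonnegative estimators. The \emph{$p$-ratio} of an estimator is the least $c$ such that its $p$th moment is at most $c\,\opt_p(v)$ for all $v$. The word \emph{ratio} alone refers to $p=2$.

\paragraph{The estimators.}
Write $\hat f(u)=\hat f(u,v)$ and $M(u)=\int_u^1\hat f$. The \emph{optimal range} $[\lambda_L,\lambda_U]$ of \cite{Cohen:PODC} is given by
\[
\lambda_L(u)=\frac{F(u)-M(u)}{u},\qquad
\lambda(u,v)=\inf_{0\le\eta<u}\frac{F(\eta)-M(u)}{u-\eta},\qquad
\lambda_U(u)=\sup_{z\in S^*(u,v)}\lambda(u,z).
\]
For $\alpha\ge1$, the $\alpha\Ls$ estimator is the solution of $\hat f=\alpha\lambda_L$. Let $\mu$ be the measure on $(0,1]$ with $\mu([u,1])=F(u-)$. Then, almost everywhere,
\begin{equation}\label{eq:closed}
\hat f(u)=\alpha u^{\alpha-1}\int_{[u,1]}y^{-\alpha}\,d\mu(y).
\end{equation}
Indeed, integrating \eqref{eq:closed} gives $M(u)=\int_{[u,1]}(1-(u/y)^\alpha)\,d\mu(y)$. A \emph{truncated} $\alpha\Ls$ estimator is a nonnegative solution of $\hat f=\min\{\lambda_U,\alpha\lambda_L\}$. Both versions satisfy
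\begin{equation}\label{eq:range}
0\le\lambda_L(u)\le\min\{\lambda(u,v),\alpha\lambda_L(u)\}\le\hat f(u)\le\alpha\lambda_L(u).
\end{equation}
Both are unbiased: \eqref{eq:range} gives $\int_0^1(F-M)\,du/u\le M(0+)\le f(v)$, which forces $M(0+)=F(0+)$.

\paragraph{PPS sampling.}
Our lower bounds for estimators use a domain $\V\subseteq[0,1]$ containing $0$, where $S^*(u,v)$ is $\{v\}$ for $u\le v$ and $[0,u)\cap\V$ otherwise. The hard data is always $v=0$.

\begin{lemma}\label{lem:pps}
Consider PPS sampling, and let $F$ be the lower bound function of the data $0$.
\begin{enumerate}
\item[(a)] $\opt_p(0)$ is the infimum of $\int_0^1h^p$ over $h$ feasible for $F$.
\item[(b)] If $\V=[0,1]$ and $f$ is nonincreasing, there is another query with the same $F$ such that, on the data $0$, $\lambda_U(u)=\infty$ whenever $\lambda_L(u)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given a feasible $h$, output $h(u)$ if the value is not revealed, and $(f(v)-\int_v^1h)/v$ if $v$ is revealed. This is unbiased. It is nonnegative because $\int_u^1h\le F(u)\le f(v)$ for all $u>v$.

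(b) Add $n$ to $f(z)$ at each positive rational $z$ with reduced denominator $n$. The irrational points show that $F$ is unchanged. For such a rational $z<u$, the cases $\eta>z$ and $\eta\le z$ give
\[
\lambda(u,z)\ge\min\Big\{\frac{F(u)-M(u)}{u-z},\ \frac nu\Big\}.
\]
Both terms tend to infinity as $z\uparrow u$.
\end{proof}

\section{Tight bound for the $\alpha\Ls$ estimators}\label{sec:upper}

Fix $p>1$ and $\alpha\ge1$. The function
\[
\kappa(x)=\frac{x^p}{px-p+1},\qquad x>1-1/p,
\]
decreases from $\infty$ to $\kappa(1)=1$ and then increases. Let $\bar\alpha\le1$ be the point with $\kappa(\bar\alpha)=\kappa(\alpha)$, and define
\begin{equation}\label{eq:const}
\beta=\min\Big\{\bar\alpha,\frac{p\alpha}{p\alpha+1}\Big\},\qquad
K=\kappa(\beta),\qquad
C=C_p(\alpha)=K\Big(\frac{\alpha}{\alpha-\beta}\Big)^{p-1}.
\end{equation}
Note that $1-1/p<\beta<1$ and $1\le\kappa(\alpha)\le K<C$.

\begin{theorem}\label{thm:exact}
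The supremum over MEPs of the $p$-ratio of $\alpha\Ls$, truncated or not, equals $C_p(\alpha)$. In particular,
\[
C_2(\alpha)=
\begin{cases}
4\alpha^2/(2\alpha-1)^2, & 1\le\alpha\le3/2,\\[2pt]
\alpha^2/(2\alpha-2), & \alpha\ge3/2,
\end{cases}
\]
whose unique minimum is $C_2(2)=2$.
\end{theorem}

The formula for $C_2$ follows from $\bar\alpha=\alpha/(2\alpha-1)$, which is at most $2\alpha/(2\alpha+1)$ exactly when $\alpha\ge3/2$. By \eqref{eq:closed}, the $2$-competitive estimator is
\[
\hat f(u)=\frac{2F(u)}u-4u\int_u^1\frac{F(y)}{y^3}\,dy .
\]

Let $T(\rho,a)=\rho^p+p\rho^{p-1}(a-\rho)$ be the tangent to $a\mapsto a^p$ at $\rho$. For nonnegative arguments,
\begin{equation}\label{eq:tangent}
T(\sigma,h)\le h^p,\qquad\text{and}\qquad a^p\le K\,T(\rho,a)\quad\text{if }\beta\rho\le a\le\alpha\rho .
\end{equation}
The first inequality is convexity. The second says that $\kappa\le K$ on $[\beta,\alpha]$.

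\begin{lemma}\label{lem:upper}
If $\hat f$ satisfies \eqref{eq:range} and $h$ is feasible for $F$, then $\int_0^1\hat f^p\le C\int_0^1h^p$.
\end{lemma}
\begin{proof}
The nonincreasing rearrangement of $h$ is feasible and has the same moments, so assume that $h$ is nonincreasing. Put $H(u)=\int_u^1h$ and
\[
\varphi(u,w)=u^{1-p}\Big(K\big(w-M(u)\big)^p-C\big(w-H(u)\big)^p\Big),\qquad
\Phi(u)=\max_{w\ge F(u)}\varphi(u,w).
\]
One may think of $w$ as a possible value of the query. The two terms of $\varphi$ are then weighted costs of completing $\hat f$ and $h$ by constants on $(0,u)$.

\emph{The maximizer.} Fix $u$ and abbreviate
\[
r=\lambda_L(u),\qquad d=\frac{H(u)-M(u)}u,\qquad \rho=\frac{w-M(u)}u,\qquad \sigma=\rho-d.
\]
The constraint on $w$ reads $\rho\ge r$. By \eqref{eq:const}, the derivative $\partial_w\varphi=p(K\rho^{p-1}-C\sigma^{p-1})$ has the sign of $\alpha d-\beta\rho$. So the maximum is attained at $\rho=\max\{r,\alpha d/\beta\}$, where $w\le(1+\alpha/\beta)f(v)$. From now on $w,\rho,\sigma$ refer to this maximizer. Since $H\le F$, we have $d\le r$, and hence
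\begin{equation}\label{eq:sandwich}
\beta\rho\le\alpha r\le\alpha\rho .
\end{equation}

\emph{The derivative in $u$.} We claim that for almost every $u$, the right derivative with $w$ held fixed satisfies
\begin{equation}\label{eq:drift}
\partial_u\varphi(u,w)=K\,T(\rho,\hat f(u))-C\,T(\sigma,h(u))\ \ge\ \hat f(u)^p-C\,h(u)^p .
\end{equation}
The equality follows from $M'=-\hat f$ and $H'=-h$. Writing $h=h(u)$, the inequality says that the convex function
\[
D(a)=a^p-K\,T(\rho,a)-C\big(h^p-T(\sigma,h)\big)
\]
is nonpositive at $a=\hat f(u)$. By \eqref{eq:tangent} and \eqref{eq:sandwich}, $D(\alpha r)\le0$. This settles the case $\hat f(u)=\alpha r$.

Otherwise $\lambda(u,v)\le\hat f(u)<\alpha r$, and by convexity it suffices to find $a_0\in[0,\lambda(u,v)]$ with $D(a_0)\le0$. If $\rho=r$, take $a_0=r$ and use \eqref{eq:tangent}. If $\rho>r$, then $d>0$, and we take $a_0=h+d$. For $\eta<u$,
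\[
F(\eta)-M(u)\ge H(\eta)-H(u)+ud\ge(u-\eta)(h+d),
\]
so $a_0\le\lambda(u,v)$. In this case $K\rho^{p-1}=C\sigma^{p-1}$, and $\sigma$ maximizes $K(x+d)^p-Cx^p$ over all $x\ge0$. Therefore
\[
K\,T(\rho,h+d)-C\,T(\sigma,h)=K\rho^p-C\sigma^p\ge K(h+d)^p-Ch^p .
\]
As $K\ge1$, this gives $D(a_0)\le0$ and proves \eqref{eq:drift}.

\emph{Integration.} Fix $\epsilon>0$. For $\epsilon\le u<u'\le1$, the maximizer $w$ at $u$ remains allowed throughout $[u,u']$. Since $\hat f$ and $h$ are bounded on $[\epsilon,1]$,
\[
\Phi(u')-\Phi(u)\ge\varphi(u',w)-\varphi(u,w)\ge-B(u'-u)
\]
for a constant $B$ independent of $u,u'$. So $\Phi(u)+Bu$ is nondecreasing on $[\epsilon,1]$. It follows that $\Phi$ is differentiable almost everywhere, that $\Phi'(u)\ge\partial_u\varphi(u,w)$, and that
\[
\int_\epsilon^1(\hat f^p-Ch^p)\le\int_\epsilon^1\Phi'\le\Phi(1)-\Phi(\epsilon).
\]
We have $\Phi(1)\le0$ because $K<C$. Taking $w=f(v)$ and using H\"older's inequality,
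\[
-\Phi(\epsilon)\le C\epsilon^{1-p}\Big(\int_0^\epsilon h\Big)^p\le C\int_0^\epsilon h^p .
\]
Thus $\int_\epsilon^1\hat f^p\le C\int_0^1h^p$, and we let $\epsilon\to0$.
\end{proof}

The matching examples use PPS sampling on $[0,1]$. For $\gamma>1/p$ and $0<t<1$, let
\begin{equation}\label{eq:inst}
f_{\gamma,t}(z)=t^{1-\gamma}\,\one[z<t]+\int_{\max\{z,t\}}^1y^{-\gamma}\,dy .
\end{equation}
On the data $0$, the measure $\mu$ has density $y^{-\gamma}$ on $(t,1]$ and an atom of mass $t^{1-\gamma}$ at $t$. The function $h(u)=\max\{u,t\}^{-\gamma}$ is feasible, so Lemma~\ref{lem:pps}(a) gives
\begin{equation}\label{eq:instopt}
\opt_p(0)\le\int_0^1h^p\le t^{1-p\gamma}\,\frac{p\gamma}{p\gamma-1}.
\end{equation}
The next lemma completes the proof of Theorem~\ref{thm:exact}.

\begin{lemma}\label{lem:tight}
The worst-case $p$-ratio of $\alpha\Ls$, truncated or not, is at least $C$.
\end{lemma}
\begin{proof}
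By Lemma~\ref{lem:pps} we may disable the truncation without changing $F$ or $\opt_p(0)$. Put $A=\alpha/(\alpha+\gamma-1)$. By \eqref{eq:closed}, as $t\to0$,
\[
t^\gamma\hat f_{\gamma,t}(tx)\longrightarrow
\begin{cases}
A(\alpha+\gamma)\,x^{\alpha-1}, & x\le1,\\
A\,x^{-\gamma}, & x>1.
\end{cases}
\]
By Fatou's lemma and \eqref{eq:instopt}, the worst-case $p$-ratio is at least
\[
\frac{A^p}{p\gamma}\Big(1+\frac{(p\gamma-1)(\alpha+\gamma)^p}{p\alpha-p+1}\Big)
=\Big(\frac{\alpha}{\alpha-b}\Big)^p\,\frac{b^p+(p\gamma-1)\kappa(\alpha)}{p\gamma},
\qquad b=\frac{\alpha}{\alpha+\gamma}.
\]
By continuity this also holds for $\gamma=1/p$. Choose $\gamma=\alpha(1-\beta)/\beta\ge1/p$, so that $b=\beta$. By \eqref{eq:const}, either $p\gamma=1$ or $\kappa(\alpha)=K$, so we may replace $\kappa(\alpha)$ by $K$. Substituting $\beta^p=K(p\beta-p+1)$, the bound becomes
\[
K\Big(\frac{\alpha}{\alpha-\beta}\Big)^p\Big(1-\frac{1-\beta}\gamma\Big)
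=K\Big(\frac{\alpha}{\alpha-\beta}\Big)^p\Big(1-\frac\beta\alpha\Big)=C. \qedhere
\]
\end{proof}

\paragraph{Remark on shifting.}
When $F(1)>0$, it is suggested in \cite{Cohen:tight} to estimate from $F-F(1)$ and add $F(1)$ back. This does not preserve the sharp constant. On $f_{1,t}$ and the data $0$, the $2\Ls$ estimate has mean $1+\ln(1/t)$ and second moment $4/t-8/3$. On $1+f_{1,t}$, the shifted estimate therefore has second moment $4/t+2\ln(1/t)+O(1)$. But $1/\max\{u,t\}+2\cdot\one[u>1/2]$ is feasible and has second moment $2/t+O(1)$. So the shifted ratio exceeds $2$ for small $t$. Lemma~\ref{lem:upper} needs no assumption on $F(1)$.

\section{Lower bound for linear rules}\label{sec:lower}

We first treat scale-invariant rules, where one family of examples suffices. Let $k$ be a probability density on $(0,1]$. The \emph{kernel rule} of $k$ is
\[
\hat f(u)=\int_{[u,1]}\frac1y\,k\Big(\frac uy\Big)\,d\mu(y).
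\]
It spreads each increment of $F$ over the smaller seeds, always in the same shape, and it is unbiased and nonnegative. By \eqref{eq:closed}, $\alpha\Ls$ has kernel $\alpha x^{\alpha-1}$.

\begin{theorem}\label{thm:kernel}
The worst-case ratio of the kernel rule of $k$ is at least
\[
2+\frac12\int_0^1\big(k(x)-2x\big)^2\,dx .
\]
Hence, up to null sets, $2\Ls$ is the only kernel rule that is $2$-competitive on all MEPs.
\end{theorem}
\begin{proof}
Use the query $f_{1,t}$, for which $\opt_2(0)\le2/t$. Extend $k$ by zero. As $t\to0$,
\[
t\hat f(tx)=k(x)+\int_1^{1/t}k(x/y)\,\frac{dy}{y^2}\ \longrightarrow\ G(x)=k(x)+\frac1x\int_0^xk .
\]
By Fatou's lemma the worst-case ratio is at least $\frac12\int_0^\infty G^2$. This is infinite unless $k\in L^2$, which we now assume.

Let $\Delta(x)=\int_0^xk-x^2$ on $[0,1]$. Then $\Delta(1)=0$, and $\Delta(x)^2/x\to0$ as $x\to0$ by Cauchy--Schwarz. We have $G=3x+\Delta'+\Delta/x$ on $(0,1)$ and $G=1/x$ on $(1,\infty)$. Moreover,
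\[
\int_0^1x\Big(\Delta'+\frac\Delta x\Big)=\int_0^1(x\Delta)'=0,\qquad
\int_0^1\frac{2\Delta\Delta'}x=\int_0^1\frac{\Delta^2}{x^2}\ge0 .
\]
Expanding the square gives $\int_0^\infty G^2\ge3+\int_0^1(\Delta')^2+1$.
\end{proof}

\subsection{Arbitrary linear rules}

We now drop scale invariance, and also allow the rule to be tailored to the domain. Fix PPS sampling on $\V$. Let $\mathcal C$ be the cone of finite nonnegative combinations of the threshold queries $\one[z<y]$, $y\in\V$. A \emph{linear rule} assigns an unbiased nonnegative estimator $\hat f$ to each $f\in\mathcal C$, so that
\[
\widehat{af+bg}=a\hat f+b\hat g\qquad\text{for all }f,g\in\mathcal C\text{ and }a,b\ge0 .
\]
Its ratio is the supremum of the ratios of these estimators.

Queries in $\mathcal C$ are nonincreasing, so their lower bound functions depend linearly on them. Any estimator obtained by a linear operation on $F$ therefore gives a linear rule. This includes J, all kernel rules, and their convex combinations.

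\begin{theorem}\label{thm:linear}
Let $n\ge2$ and $\theta=1-1/\sqrt n$. If $\V$ contains $0,\theta,\theta^2,\dots,\theta^n$, then every linear rule has ratio at least
\[
2-\frac5{\sqrt n+1}.
\]
For $\V=[0,1]$, the smallest ratio of a linear rule is exactly $2$.
\end{theorem}
\begin{proof}
The second statement follows from the first and Theorem~\ref{thm:exact}. Consider a linear rule with finite ratio $c$, and put $\epsilon=1-\theta$. For $1\le j\le n$ let
\[
e_j(z)=\one[z<\theta^j],\qquad k_j(u)=\hat e_j(u,0),
\]
and let $e_j=0$ and $k_j=0$ for all other integers $j$. For $1\le j\le n$, the lower bound function of $e_j$ on the data $0$ is $\one[u\le\theta^j]$. By \eqref{eq:feas}, $k_j$ has integral $1$ and vanishes almost everywhere outside $(0,\theta^j]$. It lies in $L^2(0,1)$ because $c$ is finite. We write $\|\cdot\|$ for the norm of that space.

For $j\in\mathbb Z$, define
\[
P_j=k_j+\epsilon\sum_{d\ge1}k_{j-d},\qquad
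Q_j=k_j+\epsilon\sum_{d\ge1}\theta^dk_{j+d}.
\]

\emph{Reflection.} We claim that
\begin{equation}\label{eq:reflect}
\sum_{j\in\mathbb Z}\theta^j\|P_j\|^2=\sum_{j\in\mathbb Z}\theta^j\|Q_j\|^2 .
\end{equation}
This is the familiar fact that reversing a filter does not change the energy of its output. Explicitly, put $x_j=\theta^{j/2}k_j$, $a_0=1$, and $a_d=\epsilon\theta^{d/2}$ for $d\ge1$. Then
\[
\theta^{j/2}P_j=\sum_{d\ge0}a_dx_{j-d},\qquad \theta^{j/2}Q_j=\sum_{d\ge0}a_dx_{j+d}.
\]
Both sides of \eqref{eq:reflect} expand to $\sum_{i,l}\langle x_i,x_l\rangle\sum_{d\ge0}a_da_{d+|i-l|}$.

\emph{The left side.} We have $P_j=0$ for $j\le0$. For $j\ge1$, linearity shows that $P_j$ is the estimate, on the data $0$, of the query $g_j=e_j+\epsilon\sum_{i<j}e_i$. We bound $\opt_2(0)$ for this query by Lemma~\ref{lem:pps}(a).

Let $h=\theta^{-i}$ on $(\theta^{i+1},\theta^i]$ for $1\le i\le\min\{j-1,n\}$. Each of these pieces has integral $\epsilon$. If $j\le n$, also let $h=\theta^{-j}$ on $(0,\theta^j]$. Set $h=0$ elsewhere. Then $h$ is feasible for $g_j$. Summing a geometric series gives $\|h\|^2\le(1+\theta)\theta^{-j}$ for $j\le n$, and $\|h\|^2\le\theta^{-n}$ for $j>n$. Hence
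\begin{equation}\label{eq:left}
\sum_j\theta^j\|P_j\|^2\le c\Big(n(1+\theta)+\frac\theta\epsilon\Big)\le c\,(1+\theta)\Big(n+\frac1\epsilon\Big).
\end{equation}

\emph{The right side.} For $1\le j\le n$, the function $Q_j$ vanishes outside $(0,\theta^j]$ and has integral $1+\theta-\theta^{n-j+1}$. By Cauchy--Schwarz, $\theta^j\|Q_j\|^2$ is at least the square of this integral. Hence
\begin{equation}\label{eq:right}
\sum_j\theta^j\|Q_j\|^2\ge\sum_{i=1}^n(1+\theta-\theta^i)^2\ge(1+\theta)\Big(n(1+\theta)-\frac2\epsilon\Big).
\end{equation}
Combining \eqref{eq:reflect}--\eqref{eq:right} with $\epsilon=1/\sqrt n$ gives
\[
c\ge\frac{2n-3\sqrt n}{n+\sqrt n}=2-\frac5{\sqrt n+1}. \qedhere
\]
\end{proof}

One consequence is that letting $\alpha$ vary with the seed does not help.

\begin{corollary}
Let $\alpha:(0,1]\to[1,\infty)$ be measurable and locally bounded. The estimator defined by $\hat f(u)=\alpha(u)\lambda_L(u)$ has worst-case ratio at least $2$, with or without truncation at $\lambda_U$.
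\end{corollary}
\begin{proof}
Without truncation, the solution is $\hat f(u)=\frac{\alpha(u)}u\int_{[u,1]}\exp\big(-\int_u^y\alpha(x)\frac{dx}x\big)\,d\mu(y)$, which is a linear rule. Theorem~\ref{thm:linear} uses only nonincreasing queries and the data $0$, so Lemma~\ref{lem:pps} transfers the bound to the truncated version.
\end{proof}

\section{Tight bound for qOA}\label{sec:qoa}

In speed scaling \cite{YDS}, finitely many jobs arrive online, each with a size and a deadline. One processor must complete them on time, with preemption allowed, and it uses power $s^p$ at speed $s$. The algorithm qOA \cite{BCKP} with $q=\alpha\ge1$ runs the pending job with the earliest deadline, at speed
\[
a(t)=\alpha\,\max_{x>t}\frac{\text{pending work with deadline at most }x}{x-t}.
\]
It meets all deadlines, since none of these quotients increases between arrivals. Its competitive ratio is the supremum of its energy divided by the optimal offline energy. (The scheduling literature writes $\alpha$ for our $p$.)

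\begin{theorem}\label{thm:qoa}
For all $p>1$ and $q\ge1$, the competitive ratio of qOA is exactly $C_p(q)$.
\end{theorem}

Let $d_1<\dots<d_n$ be the deadlines of an instance. A \emph{workload} at time $t$ is a vector $X\ge0$, where $X_i$ is an amount of work due at $d_i$, and $X_i=0$ if $d_i\le t$. Let $N_t(X)$ be the least energy that completes $X$ when all of it is available at time $t$. The function $N_t^{1/p}$ is monotone, subadditive and positively homogeneous, and vanishes only at $0$.

By \cite{YDS}, the optimal speed $s$ for $X$ is the slope of the least concave majorant of $x\mapsto\sum_{d_i\le x}X_i$ on $[t,\infty)$, and the work $X_i$ is done at speed $s_i=s(d_i-)$. The \emph{initial speed} is
\[
\rho=\max_{\ell:\,d_\ell>t}\frac{X_1+\dots+X_\ell}{d_\ell-t}.
\]
Call a maximizing index $\ell$ \emph{critical}. Then $s=\rho$ on $(t,d_\ell)$.

Let $t'\le t$, and let $Y$ be a real vector supported on deadlines in $(t,d_\ell]$, with $X+Y\ge0$. Then
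\begin{equation}\label{eq:dual}
N_{t'}(X+Y)\ge N_t(X)+p\rho^{p-1}\sum_iY_i-(p-1)\rho^p\,(t-t').
\end{equation}
To see this, extend $s$ by $\rho$ to $[t',t]$. Since $s$ is nonincreasing, the speed $b$ of any schedule for $X+Y$ satisfies $\int s^{p-1}b\ge\sum_is_i^{p-1}(X_i+Y_i)$. Now integrate $b^p\ge ps^{p-1}b-(p-1)s^p$, and use $\sum_is_i^{p-1}X_i=\int_t^\infty s^p=N_t(X)$.

Let $R(t)$ and $R^o(t)$ be the pending workloads of qOA and of an optimal offline schedule, and let $h(t)$ be the offline speed. With the constants \eqref{eq:const}, define
\[
\Phi(t)=\max_J\big\{K\,N_t(R(t)+J)-C\,N_t(R^o(t)+J)\big\},
\]
where $J$ ranges over workloads at time $t$. Since $K<C$, the expression tends to $-\infty$ as $J$ grows, so the maximum is attained. The next lemma is the analogue of \eqref{eq:sandwich}.

\begin{lemma}\label{lem:sandwich}
Let $t<d_n$, let $J$ attain $\Phi(t)$, and let $\rho$ and $\ell$ be the initial speed and a critical index of $R(t)+J$. Then
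\[
\frac{R_1(t)+\dots+R_\ell(t)}{d_\ell-t}\ge\frac\beta\alpha\,\rho,\qquad\text{and}\qquad\beta\rho\le a(t)\le\alpha\rho .
\]
\end{lemma}
\begin{proof}
Put $L=d_\ell-t$. Let $J'$ be the part of $J$ due by $d_\ell$, and let $W$ be its total size. The first claim is equivalent to $W/L\le(1-\beta/\alpha)\rho$, so assume $W>0$. Replace $J$ by $J-\epsilon J'$.

By \eqref{eq:dual}, $N_t(R+J)$ drops by at most $\epsilon p\rho^{p-1}W$. An optimal schedule for $R^o+J$ spends time at most $L$ on $J'$, and so spends energy at least $W^p/L^{p-1}$ on it. Slowing down by the factor $1-\epsilon$ at these times shows that $N_t(R^o+J)$ drops by at least $(1-(1-\epsilon)^p)W^p/L^{p-1}$.

As $\epsilon\to0$, maximality of $J$ gives $C(W/L)^{p-1}\le K\rho^{p-1}$. By \eqref{eq:const} this is the first claim, which implies $a(t)\ge\beta\rho$. Finally, $a(t)\le\alpha\rho$ because $J\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qoa}]
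\emph{Upper bound.} The potential is $0$ before the first arrival and at the last deadline. An arrival adds the same vector to $R$ and $R^o$. This amounts to restricting the range of $J$, so it cannot increase $\Phi$.

Call arrival times and deadlines \emph{events}, and let $t_0<t_1$ be consecutive events. At $t_0$ use the state after any arrivals, and at $t_1$ the state before them. Take $t_0\le t'<t<t_1$, and let $J,\rho,\ell$ be as in Lemma~\ref{lem:sandwich} at time $t$.

If $\rho>0$, the lemma shows that qOA still has work due by $d_\ell$ at time $t$. So during $[t',t]$ it ran only jobs due by $d_\ell$. Applying \eqref{eq:dual} with $Y=R(t')-R(t)$ gives
\[
N_{t'}(R(t')+J)\ge N_t(R(t)+J)+\int_{t'}^tT(\rho,a(x))\,dx .
\]
This is trivially true if $\rho=0$. Following the offline schedule until time $t$ shows that
\begin{equation}\label{eq:offline}
N_{t'}(R^o(t')+J)\le N_t(R^o(t)+J)+\int_{t'}^th^p .
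\end{equation}
Since $J$ is also a workload at time $t'$, we obtain
\[
\Phi(t)-\Phi(t')\le\int_{t'}^t\big(C\,h(x)^p-K\,T(\rho,a(x))\big)\,dx .
\]
By Lemma~\ref{lem:sandwich} and \eqref{eq:tangent}, we have $K\,T(\rho,a(t))\ge a(t)^p$ and $\rho\le a(t)/\beta$. The speed $a$ is continuous on $[t_0,t_1)$. Summing over a partition of $[t_0,t]$ and letting its mesh tend to $0$ therefore gives
\begin{equation}\label{eq:run}
\Phi(t)-\Phi(t_0)\le\int_{t_0}^t(Ch^p-a^p).
\end{equation}

To reach $t_1$, let $J$ attain $\Phi(t_1)$. Monotonicity of $N_t$, and \eqref{eq:dual} with $Y=0$, give
\[
N_t(R(t)+J)\ge N_t(R(t_1)+J)\ge N_{t_1}(R(t_1)+J)-O(t_1-t).
\]
Together with \eqref{eq:offline} on $[t,t_1]$, this shows that $\liminf_{t\uparrow t_1}\Phi(t)\ge\Phi(t_1)$. So \eqref{eq:run} holds for $t=t_1$ as well. Summing over consecutive events gives $\int a^p\le C\int h^p$.

\emph{Lower bound.} Give all jobs the deadline $1$, and represent a job of size $w$ arriving at time $1-y$ by an atom of mass $w$ at $y$. The speed of qOA at time $1-u$ is then given by \eqref{eq:closed}, and each feasible $h$ is an offline schedule.

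Take the measure $\mu$ of \eqref{eq:inst}, cut $(t,1]$ into short intervals, and move the mass of each to its right endpoint. This is a finite instance for which $\max\{u,t\}^{-\gamma}$ is still feasible. As the intervals shrink, the speed of qOA converges almost everywhere to $\hat f_{\gamma,t}$. Fatou's lemma and the computation in Lemma~\ref{lem:tight} give the lower bound $C$.
\end{proof}

\begin{corollary}
With $q=2$, the competitive ratio of qOA is $2$ for $p=2$ and $(8+4\sqrt3)/3<4.98$ for $p=3$. As $p\to\infty$, its ratio for the best $q$ is $(1+o(1))\,4^p/(2ep)$.
\end{corollary}
\begin{proof}
For $p=3$ and $\alpha=2$ we have $\beta=\sqrt3-1$ and $K=2$. In general, $K\ge\kappa(\alpha)$ and $\beta>1-1/p$ give
\[
C_p(\alpha)\ge\frac{p^{p-1}\alpha^{2p-1}}{(p\alpha-p+1)^p}\ge\frac{(2-1/p)^{2p-1}}p=(1+o(1))\frac{4^p}{2ep},
\]
since the middle expression is minimized at $\alpha=2-1/p$. For this $\alpha$, the value $\kappa(\alpha)=\alpha^p/p$ tends to infinity, while $\kappa(p\alpha/(p\alpha+1))\le2$. So $K=\kappa(\alpha)$ for large $p$. Also $p\beta-p+1=\beta^p/K\le1/K$, which gives $\alpha-\beta\ge1-1/(pK)$. Hence $C_p(\alpha)\le(1+o(1))\,\alpha^{2p-1}/p$.
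\end{proof}

\end{document}
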